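\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\Img}{Im}
\DeclareMathOperator{\Scal}{Scal}
\DeclareMathOperator{\Ric}{Ric}

\newcommand{\R}{\mathbb{R}}
\newcommand{\II}{\mathrm{II}}
\newcommand{\proj}{\operatorname{proj}}
\newcommand{\Ex}{\mathcal{E}}

\title{Scalar Curvature, Mean Curvature and Uniqueness of Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $E(r)$ be the equilibrium manifold, with the induced Euclidean metric, of a
smooth exchange economy with $L$ commodities, $M$ consumers and fixed total
resources, in Balasko's setting without sign restrictions on consumption or
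endowments. Loi and Matta proved that equilibrium is unique for all endowments
exactly when the whole curvature tensor of $E(r)$ vanishes. We show, for all
$L,M\geq2$, that constant scalar curvature is already equivalent to uniqueness.
Nonnegative scalar curvature suffices when $M\leq3$, whereas for every $L\geq 2$
and $M\geq4$ there are preferences with everywhere positive scalar curvature and
multiple equilibria. We also show that uniqueness holds as soon as the
sectional, or the Ricci, curvatures are everywhere greater than $-|P|^{-4}$,
where $P$ is the price vector normalized by $P_L=1$. This threshold is optimal
for $L=M=2$. Finally, for all $L,M\geq2$, uniqueness is equivalent to the mean
curvature vector having constant length. This proves the minimal-entropy
conjecture of Loi and Matta, previously known for $L=2$ or $M=2$.
\end{abstract}

\section{Introduction}

Following Debreu \cite{Debreu1970} and Balasko \cite{Balasko1988}, the equilibria of a smooth exchange economy with total resources $r$ can be studied all at once, as a submanifold $E(r)$ of the space of prices and endowments. Balasko showed that equilibrium is unique at every distribution of $r$ only if the equilibrium price is the same at all of them, in which case $E(r)$ is an affine subspace. One may then ask how little geometric information about $E(r)$ is needed to recognize this situation.

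Most known conditions for uniqueness restrict preferences or endowments; see the surveys \cite{MasColell1991,Kehoe1998,TodaWalsh2024}. The Riemannian approach is due to Loi and Matta. They proved that zero curvature implies uniqueness when there are $L=2$ commodities \cite{LoiMatta2018}. With Uccheddu they treated $M=2$ consumers, showing that the sectional curvature is then nonpositive \cite{LMU2023}. The main theorem of their recent paper \cite{LoiMatta2026}, which is the work closest to ours, covers all $L$ and $M$: if the Riemann tensor of $E(r)$ vanishes identically, then prices are locally constant.

There is a parallel extrinsic question. In \cite{LoiMatta2021} the same authors conjectured that $E(r)$ locally minimizes the entropy of the uniform distribution, or equivalently volume, if and only if equilibrium is always unique; see also \cite{LMU2023b}. They established the case $M=2$ in \cite{LoiMatta2021}, and the case $L=2$ in \cite{LoiMatta2026}. To our knowledge the conjecture has remained open whenever $L\geq3$ and $M\geq3$.

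Our first aim is to replace the vanishing of the curvature tensor by a condition on a single function. Theorem~\ref{thm:main} states, for all $L,M\geq2$, that each level set of the scalar curvature has measure zero inside the region where the differential of the price map is nonzero. Constant scalar curvature is therefore equivalent to uniqueness. The argument of \cite{LoiMatta2026} finds a negatively curved plane wherever prices vary. This does not control the scalar curvature, because other planes may be positively curved.

Our second aim is to see which inequalities can replace the equation. Nonnegative scalar curvature implies uniqueness when $M\leq3$. For every $L\geq2$ and $M\geq4$, however, we construct standard preferences on $\R^L$ with multiple equilibria and everywhere positive scalar curvature (Theorem~\ref{thm:sign}). So the positively curved planes can indeed prevail, and Theorem~\ref{thm:main} cannot be obtained from a sign argument. For sectional and Ricci curvature we prove a pointwise estimate that does not depend on preferences (Theorem~\ref{thm:gap}). It yields uniqueness on any connected set of endowments that contains a Pareto optimum and over which these curvatures exceed $-|P|^{-4}$, where $P$ is the normalized price vector.

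Our third aim is the entropy conjecture. Theorem~\ref{thm:minimal} shows that the length of the mean curvature vector has the same level-set property as the scalar curvature. The conjecture follows for all $L,M\geq2$.

Two ideas are taken from \cite{LoiMatta2026}. One is to apply the Gauss equation to the affine fibers of $E(r)$. The other, used there for minimality with $L=2$, is to follow a suitable line in a fiber and regard the curvature as a rational function along it. The new step concerns price maps of higher rank. We choose a frame by a singular value decomposition and send all singular values but one to infinity inside the fiber. In the limit both curvatures are given by short formulas, valid in any codimension.

Section~\ref{sec:setup} fixes the setting and computes the second fundamental form. Section~\ref{sec:lemma} contains the reduction lemma. Section~\ref{sec:main} proves the main theorem, Section~\ref{sec:bounds} treats lower curvature bounds, and Section~\ref{sec:minimality} treats minimality.

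\section{The parametrization of the equilibrium manifold}\label{sec:setup}

There are $L\geq2$ commodities and $M\geq2$ consumers, and we write
\[
q=L-1,\qquad n=M-1.
\]
As in \cite{Balasko1988}, each utility function $u_i:\R^L\to\R$ is smooth and surjective and has positive partial derivatives. Its Hessian is negative definite on $\Ker Du_i$, and its upper contour sets are convex and bounded from below. We call such preferences \emph{standard}. The normalized price vector is
\[
P=(p,1),\qquad p\in\R^q_{++},\qquad\text{and we put}\quad\rho=|P|.
\]
Vectors are columns, and $\widehat\xi=(\xi,0)\in\R^L$ for $\xi\in\R^q$.

Fix total resources $r\in\R^L$. An economy $\omega\in\Omega(r)$ is identified with the $n\times L$ matrix whose rows are the endowments of the first $n$ consumers. No sign restriction is imposed. As in \cite{LoiMatta2026}, the manifold $E(r)$ of equilibria $(p,\omega)$ carries the metric induced by the Euclidean space $\R^q\times\R^{n\times L}$.

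Let $B(r)\subset\R^q\times\R^n$ be the set of price-income equilibria. These are the pairs $(p,w)$ at which aggregate demand equals $r$, the income of the last consumer being $P\cdot r-\sum_{i\leq n}w_i$. Thus $(p,\omega)\in E(r)$ if and only if $(p,\omega P)\in B(r)$. We use three facts from \cite{Balasko1988}.
\begin{enumerate}[label=(B\arabic*)]
\item $B(r)$ is a smooth submanifold diffeomorphic to $\R^n$ (Corollary 5.2.4 there).
\item Every $\omega\in\Omega(r)$ has a unique equilibrium if and only if $p$ is constant on $E(r)$ (Theorem 7.3.9 there gives the nontrivial implication).
\item The projection $E(r)\to\Omega(r)$ is proper, and a Pareto optimal $\omega$ has exactly one equilibrium.
\end{enumerate}

Let $t\mapsto(p(t),w(t))$ be any local parametrization of $B(r)$, and let $\alpha\in\R^{n\times q}$ consist of the first $q$ columns of $\omega$. Then $E(r)$ is parametrized by
\begin{equation}\label{eq:param}
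F(t,\alpha)=\bigl(p(t),\,\alpha,\,w(t)-\alpha p(t)\bigr).
\end{equation}
In particular $E(r)$ is connected. The affine space $F(t,\R^{n\times q})$ is the \emph{fiber} over $t$. We write $dp$ for the differential of the price map on $E(r)$. It vanishes at $F(t,\alpha)$ exactly when $Dp(t)=0$. Put
\[
A=Dp(t),\qquad C=Dw(t)-\alpha A .
\]

Differentiating $\omega P=w$ shows that the tangent vectors at $F(t,\alpha)$ are the pairs $Z=(Av,\Theta)$ with $v\in\R^n$ and $\Theta P=Cv$. Those tangent to the fiber are the $(0,\Theta)$ with $\Theta P=0$, and we call them \emph{vertical}. Their orthogonal complement in the tangent space consists of the \emph{horizontal} vectors
\[
X_v=\bigl(Av,\ \rho^{-2}(Cv)P^T\bigr),\qquad
\langle X_v,X_{v'}\rangle=Av\cdot Av'+\rho^{-2}\,Cv\cdot Cv'.
\]
The normal vectors are
\begin{equation}\label{eq:normal}
N(\nu,y)=\bigl(\nu,\ \rho^{-1}yP^T\bigr),\qquad
\nu\in\R^q,\quad y\in\R^n,\quad A^T\nu+\rho^{-1}C^Ty=0,
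\end{equation}
and $|N(\nu,y)|^2=|\nu|^2+|y|^2$.

Take a curve with velocity $Z=(Av,\Theta)$ along which $t$ moves affinely. Differentiating $\omega P=w$ twice gives
\[
\ddot\omega P=D^2w(v,v)-\alpha D^2p(v,v)-2\Theta\widehat{Av}.
\]
Pairing $(\ddot p,\ddot\omega)$ with \eqref{eq:normal} and polarizing, we obtain the second fundamental form:
\begin{equation}\label{eq:II}
\begin{aligned}
\langle\II(Z,Z'),N(\nu,y)\rangle={}&(\nu-\rho^{-1}\alpha^Ty)\cdot D^2p(v,v')+\rho^{-1}y\cdot D^2w(v,v')\\
&-\rho^{-1}y\cdot\bigl(\Theta\widehat{Av'}+\Theta'\widehat{Av}\bigr).
\end{aligned}
\end{equation}
In particular $\II$ vanishes on pairs of vertical vectors, and for vertical $W=(0,\Theta)$
\begin{equation}\label{eq:mixed}
\langle\II(X_v,W),N(\nu,y)\rangle=-\rho^{-1}y\cdot\Theta\widehat{Av}.
\end{equation}
The mean curvature vector is $H=\operatorname{tr}\II$. By the Gauss equation \cite{Carmo1992}, the scalar curvature is
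\begin{equation}\label{eq:gauss}
\Scal=|H|^2-|\II|^2 .
\end{equation}
Since $F$ is an immersion and is affine in $\alpha$, the restrictions of $\Scal$ and $|H|^2$ to a fiber are rational functions of $\alpha$ without real poles.

\section{The reduction lemma}\label{sec:lemma}

For a given $t$, set
\[
k=\rank A,\qquad d=n-k,\qquad K=\Ker A,\qquad V=\Img A,\qquad Y=(Dw(K))^\perp\subset\R^n.
\]
The map $Dw$ is injective on $K$, so $\dim Y=\dim V=k$. Call $t$ \emph{generic} if the following two conditions hold.
\begin{enumerate}[label=(G\arabic*)]
\item $D^2p(v,v')\in V$ for all $v\in K$ and $v'\in\R^n$.
\item If $p\perp V$, then $p\cdot D^2p(v,v)=-|Av|^2$ for all $v\in\R^n$.
\end{enumerate}

\begin{lemma}\label{lem:generic}
Almost every $t$ is generic. If $t$ is generic and $Dp(t)=0$, then $\II=0$ at every point of the fiber over $t$.
\end{lemma}

\begin{proof}
For a smooth function $f$, the set $\{f=0,\ df\neq0\}$ is a hypersurface and has measure zero. Remove these sets for all minors of $Dp$ and for the functions $p\cdot\partial p/\partial t_j$. Let $t$ be a remaining point.

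If $p\perp V$, the functions $p\cdot\partial p/\partial t_j$ vanish at $t$. Hence so do their derivatives, which is (G2). For (G1), choose $v_1,\ldots,v_k$ whose images under $A$ form a basis of $V$, and let $v\in K$. The exterior product $Dp\,v_1\wedge\cdots\wedge Dp\,v_k\wedge Dp\,v$ has zero derivative at $t$, because all minors of order $k+1$ do. Since $Av=0$, its derivative in the direction $v'$ is $Av_1\wedge\cdots\wedge Av_k\wedge D^2p(v,v')$. This gives (G1).

If $t$ is generic and $A=0$, then $D^2p=0$ by (G1). Also $C=Dw$ is invertible, so $y=0$ in \eqref{eq:normal}. Thus \eqref{eq:II} vanishes.
\end{proof}

Suppose now that $k\geq1$. Fix a basis $\kappa_1,\ldots,\kappa_d$ of $K$ for which the vectors $\rho^{-1}Dw\,\kappa_a$ are orthonormal. A \emph{frame} at $t$ consists of orthonormal bases $e_1,\ldots,e_k$ of $V$ and $y_1,\ldots,y_k$ of $Y$, together with vectors $v_j\in\R^n$ such that $Av_j=e_j$. The frame is \emph{adapted} to $\alpha$ if
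\begin{equation}\label{eq:adapted}
Cv_j=\rho\,\tau_jy_j,\qquad j=1,\ldots,k,
\end{equation}
for some real numbers $\tau_j$. In that case we put
\[
\lambda_j=\frac1{1+\tau_j^2},\qquad
m_j=-\rho^{-1}\proj_{V^\perp}(\alpha^Ty_j),\qquad
N_j=N(-\tau_je_j,y_j).
\]
Given a frame and $y\in Y$, define the symmetric bilinear form
\[
h^y=\rho^{-1}\Bigl(y\cdot D^2w-\sum_{i=1}^k(y\cdot Dw\,v_i)\,e_i\cdot D^2p\Bigr).
\]
It is linear in $y$, and it involves neither $\alpha$ nor the basis $(y_j)$.

\begin{lemma}\label{lem:frame}
Let $k\geq1$.
\begin{enumerate}[label=(\alph*)]
\item Every $\alpha$ admits an adapted frame. Conversely, every frame is adapted to some $\alpha$ with arbitrarily prescribed $\tau_j\in\R$ and $m_j\in V^\perp$.
\item In an adapted frame, the vectors $\sqrt{\lambda_j}X_{v_j}$ and $X_{\kappa_a}$ form an orthonormal basis of the horizontal space. The vectors $\sqrt{\lambda_j}N_j$ and $N(\nu,0)$, with $\nu$ running through an orthonormal basis of $V^\perp$, form an orthonormal basis of the normal space.
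\item In an adapted frame, for $\nu\in V^\perp$,
\begin{align}
\langle\II(X_v,X_{v'}),N(\nu,0)\rangle={}&\nu\cdot D^2p(v,v'),\label{eq:IInu}\\
\langle\II(X_v,X_{v'}),N_j\rangle={}&h^{y_j}(v,v')+m_j\cdot D^2p(v,v')\notag\\
&-\tau_j\rho^{-2}\bigl[(e_j\cdot Av)(p\cdot Av')+(e_j\cdot Av')(p\cdot Av)\bigr].\label{eq:IIj}
\end{align}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $J:V\to\R^n$ be a right inverse of $A$. On $K$ we have $C=Dw$, so $C(K)=Y^\perp$. After adding to $J$ a map with values in $K$, we may therefore assume that $CJ(V)\subset Y$. A singular value decomposition of $\rho^{-1}CJ:V\to Y$ gives $e_j$, $y_j$ and $\tau_j$, and we take $v_j=Je_j$. For the converse, define $\alpha$ by
\[
\alpha e_j=Dw\,v_j-\rho\tau_jy_j,\qquad
\alpha\nu=-\rho\sum_j(m_j\cdot\nu)y_j\quad(\nu\in V^\perp).
\]

(b) The horizontal vectors are orthonormal by \eqref{eq:adapted} and $y_j\perp Dw(K)$. The condition in \eqref{eq:normal} holds for $N_j$ and $N(\nu,0)$, as one sees by pairing it with each $v_i$ and each $\kappa_a$. The listed normal vectors are orthonormal, and their number is the codimension $q$.

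(c) Formula \eqref{eq:IInu} is \eqref{eq:II} with $y=0$. By \eqref{eq:adapted}, $\alpha e_i=Dw\,v_i-\rho\tau_iy_i$. Hence
\[
-\tau_je_j-\rho^{-1}\alpha^Ty_j=m_j-\rho^{-1}\sum_i(y_j\cdot Dw\,v_i)\,e_i ,
\]
so the first line of \eqref{eq:II} gives the first line of \eqref{eq:IIj}. For the second line, note that for $Z=X_v$ we have $\Theta\widehat{Av'}=\rho^{-2}(p\cdot Av')\,Cv$, and that $y_j\cdot Cv=\rho\tau_j\,e_j\cdot Av$.
\end{proof}

To a frame we attach the form $h=h^{y_1}$ and the quantities
\begin{gather*}
\mu=\sum_ah(\kappa_a,\kappa_a),\qquad
\sigma=\mu^2-\sum_{a,b}h(\kappa_a,\kappa_b)^2,\qquad
\eta=\sum_ah(v_1,\kappa_a)^2,\\
\ell=\rho^{-2}\,p\cdot e_1,\qquad
Q=\rho^{-2}-\ell^2,\qquad
\beta=\proj_{V^\perp}D^2p(v_1,v_1).
\end{gather*}
Empty sums are zero. None of these quantities depends on $\alpha$. The linear form $\Theta\mapsto\rho^{-1}y_1\cdot\Theta\widehat{e_1}$ on the vertical space has squared norm
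\begin{equation}\label{eq:Q}
\rho^{-2}\,|\proj_{P^\perp}\widehat{e_1}|^2=Q\geq\rho^{-4},
\end{equation}
where the inequality follows from $(p\cdot e_1)^2\leq|p|^2=\rho^2-1$.

\begin{lemma}[Reduction lemma]\label{lem:reduction}
Let $t$ be generic with $Dp(t)\neq0$, and fix a frame at $t$. For $\tau\in\R$ and $m\in V^\perp$ put
\[
s=s(\tau,m)=h(v_1,v_1)+m\cdot\beta-2\ell\tau,
\]
and
\begin{align}
\mathcal S(\tau,m)&=\frac{\sigma(1+\tau^2)+2(\mu s-\eta-Q)}{(1+\tau^2)^2},\label{eq:S}\\
\mathcal H(\tau,m)&=\frac{\bigl(s+\mu(1+\tau^2)\bigr)^2}{(1+\tau^2)^3}+\frac{|\beta|^2}{(1+\tau^2)^2}.\label{eq:H}
\end{align}
\begin{enumerate}[label=(\alph*)]
\item The numbers $\mathcal S(\tau,m)$ and $\mathcal H(\tau,m)$ are limits of values taken on the fiber over $t$ by $\Scal$ and $|H|^2$, respectively. If $k=1$ and the frame is adapted to $\alpha$, then $\Scal=\mathcal S(\tau_1,m_1)$ at $F(t,\alpha)$.
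\item The frame can be chosen so that the affine function $s$ is not constant.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By Lemma~\ref{lem:frame}(a), for each $T$ there is a point of the fiber to which the frame is adapted with
\[
\tau_1=\tau,\quad m_1=m,\qquad \tau_j=T,\quad m_j=0\quad(j\geq2).
\]
Write $\II$ in the orthonormal bases of Lemma~\ref{lem:frame}(b), completed by a fixed orthonormal basis of the vertical space. Its coefficients are given by \eqref{eq:mixed}, \eqref{eq:IInu} and \eqref{eq:IIj}.

Let $T\to\infty$. A coefficient involving $X_{v_j}$ or $N_j$ with $j\geq2$ carries a normalizing factor $\sqrt{\lambda_j}=O(1/T)$. The only unbounded term in the three formulas is the last term of \eqref{eq:IIj} for $j\geq2$. That term vanishes unless one of the tangent arguments is $X_{v_j}$, and then it carries the factor $\tau_j\lambda_j=O(1/T)$. So every coefficient involving an index $j\geq2$ tends to zero.

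The other coefficients do not depend on $T$. Write $\lambda=\lambda_1$. For the normal $N(\nu,0)$, (G1) and \eqref{eq:mixed} leave only the diagonal coefficient $\lambda\,\nu\cdot\beta$, in the direction of $X_{v_1}$. Together these normals contribute $\lambda^2|\beta|^2$ to both $|H|^2$ and $|\II|^2$. For the normal $\sqrt\lambda N_1$, the horizontal block is
\[
\sqrt\lambda
\begin{pmatrix}
\lambda s&\sqrt\lambda\,h(v_1,\kappa_b)\\
\sqrt\lambda\,h(v_1,\kappa_a)&h(\kappa_a,\kappa_b)
\end{pmatrix}.
\]
By \eqref{eq:mixed} and \eqref{eq:Q}, the squares of the coefficients pairing $\sqrt\lambda X_{v_1}$ with the vertical basis add up to $\lambda^2Q$. Those pairing $X_{\kappa_a}$ with vertical vectors vanish. Therefore
\begin{align*}
|H|^2&\longrightarrow\lambda(\lambda s+\mu)^2+\lambda^2|\beta|^2,\\
|\II|^2&\longrightarrow\lambda\bigl(\lambda^2s^2+2\lambda\eta+\mu^2-\sigma\bigr)+2\lambda^2Q+\lambda^2|\beta|^2 .
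\end{align*}
The first limit is \eqref{eq:H}. The difference of the two is \eqref{eq:S}, which by \eqref{eq:gauss} is the limit of $\Scal$. When $k=1$ no limit is taken, and the computation applies at every $\alpha$ to which the frame is adapted.

(b) If $p$ is not orthogonal to $V$, choose $e_1$ with $p\cdot e_1\neq0$, so that $\ell\neq0$. If $p\perp V$, then (G2) gives $p\cdot\beta=p\cdot D^2p(v_1,v_1)=-1$, so that $\beta\neq0$.
\end{proof}

\section{Scalar curvature and constant prices}\label{sec:main}

Measure on $E(r)$ always means Riemannian volume.

\begin{theorem}\label{thm:main}
Let $L,M\geq2$. For every $c\in\R$, the set of points of $E(r)$ at which
\[
\Scal=c\qquad\text{and}\qquad dp\neq0
\]
has measure zero. In particular, if $\Scal$ is constant on a nonempty open set $U\subset E(r)$, then the price map is locally constant on $U$, and $U$ is totally geodesic.
\end{theorem}

\begin{proof}
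Let $t$ be generic with $Dp(t)\neq0$. We claim that $\Scal$ is not constant on the fiber over $t$. Suppose that it equals $c$ there, and choose a frame as in Lemma~\ref{lem:reduction}(b). By Lemma~\ref{lem:reduction}(a), $\mathcal S\equiv c$. Letting $\tau\to\infty$ in \eqref{eq:S} gives $c=0$. Hence
\[
\sigma(1+\tau^2)+2\mu\,s(\tau,m)=2(\eta+Q)\qquad\text{for all }\tau,m.
\]
Since $s$ is affine, the coefficient of $\tau^2$ gives $\sigma=0$. Since $s$ is not constant, it follows that $\mu=0$. Then $\eta+Q=0$, which is impossible because $\eta\geq0$ and $Q>0$. This proves the claim.

For such $t$, the function $\alpha\mapsto\Scal(F(t,\alpha))-c$ is thus rational and not identically zero, so its zero set has measure zero. Lemma~\ref{lem:generic} and Fubini's theorem give the first assertion.

If $\Scal$ is constant on $U$, then $U\cap\{dp\neq0\}$ is open and of measure zero, hence empty. Since $\dim E(r)=\dim\Omega(r)$, the set $U$ is locally an open subset of an affine space $\{p\}\times\Omega(r)$.
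\end{proof}

A \emph{no-trade equilibrium} is one at which each consumer demands his or her endowment. Every fiber contains one, obtained by taking the demanded bundles as endowments.

\begin{corollary}\label{cor:main}
For standard preferences and all $L,M\geq2$, the following are equivalent:
\begin{enumerate}
\item $E(r)$ has constant scalar curvature;
\item the scalar curvature is constant on a neighbourhood in $E(r)$ of the set of no-trade equilibria;
\item every $\omega\in\Omega(r)$ has a unique normalized equilibrium price.
\end{enumerate}
\end{corollary}

\begin{proof}
Clearly 1 implies 2. Under 2, Theorem~\ref{thm:main} gives $dp=0$ at a point of every fiber. So $Dp\equiv0$, the price is constant by (B1), and 3 holds. Under 3, (B2) shows that $E(r)=\{p\}\times\Omega(r)$, whose scalar curvature is zero.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} contains \cite[Theorem 1]{LoiMatta2026}, since a flat manifold has $\Scal\equiv0$. It also shows that an equilibrium manifold which is locally symmetric, locally homogeneous, or of constant Ricci curvature is affine. Together with Lemma~\ref{lem:generic}, it shows that the sets $\{\Scal=0\}$, $\{\II=0\}$ and $\{dp=0\}$ always agree up to measure zero.
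\end{remark}

\section{Lower curvature bounds and uniqueness}\label{sec:bounds}

Whether the sign of the scalar curvature is enough for uniqueness depends on the number of consumers.

\begin{theorem}\label{thm:sign}
Let $L\geq2$ and $r\in\R^L$.
\begin{enumerate}[label=(\alph*)]
\item If $\Scal\geq0$ on all of $E(r)$, then $\rank dp\leq1$ everywhere. If in addition $M\leq3$, then every $\omega\in\Omega(r)$ has a unique equilibrium.
\item For every $M\geq4$ there are standard preferences such that $\Scal>0$ on all of $E(r)$ and some $\omega\in\Omega(r)$ has more than one equilibrium.
\end{enumerate}
\end{theorem}

For $M=2$, part (a) also follows from \cite{LMU2023}. The preferences for part (b) are supplied by the next lemma.

\begin{lemma}\label{lem:example}
For all $L,M\geq2$, $r\in\R^L$ and $\varepsilon>0$, there are standard preferences for which
\begin{equation}\label{eq:Bexample}
B(r)=\bigl\{(p,w):\ p=(x,1,\ldots,1),\ x\geq1,\ |w|^2=\varepsilon^2(1+x)^{7/2}\log x\bigr\}.
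\end{equation}
\end{lemma}

\begin{proof}
Translating the last consumer's preferences by $r$ reduces the problem to $r=0$. When $r=0$, replacing every $u_i(c)$ by $u_i(c/a)$, with $a>0$, multiplies the incomes in $B(0)$ by $a$. It is therefore enough to obtain one value of $\varepsilon$.

\emph{Step 1: an expenditure function for two goods.} For a relative price $x>0$ put
\[
\theta=\frac{x}{1+x}\in(0,1),\qquad z=\log x,\qquad\Lambda=1+x.
\]
Then $dz/d\theta=2+2\cosh z$. Choose a smooth even function $\chi$, positive away from $0$, such that $\chi(\zeta)=\zeta^2$ for $\zeta^2\leq M$, $\chi$ is a constant multiple of $|\zeta|^{1/2}$ for large $|\zeta|$, and $\zeta\chi'\geq\chi/2$ everywhere. To obtain one, prescribe $\zeta\chi'/\chi$ on $\zeta>0$ as a smooth function that decreases from $2$ to $1/2$. Both $\chi'$ and $\chi\chi'$ are bounded. Fix $\delta>0$ with $\delta|\chi'|\leq1$ and $\delta|\chi\chi'|\leq1$.

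For $I\in\R$, let $\phi(\theta,I)=\Lambda^{1/2}\chi(\delta I/\Lambda)$ for the first $n$ consumers, and let $\phi=0$ for the last. In both cases
\[
\phi(\theta,0)=0,\qquad\phi_\theta\leq0,\qquad|\phi_I|\leq1,\qquad|\phi\phi_I|\leq1,
\]
where the sign of $\phi_\theta$ comes from $\zeta\chi'\geq\chi/2$. Let $\Ex(\theta,u)$ solve
\[
\Ex_\theta=-z+\phi(\theta,\Ex),\qquad\Ex(\tfrac12,u)=u .
\]
Since $z$ is integrable on $(0,1)$ and $|\phi|\leq|I|$, Gronwall's inequality shows that $\Ex(\cdot,u)$ exists and is bounded on $(0,1)$. Moreover $\Ex_u=\exp\int_{1/2}^\theta\phi_I\geq e^{-1/2}$, and
\[
\Ex_{\theta\theta}=-(2+2\cosh z)+\phi_\theta-z\phi_I+\phi\phi_I\leq-1-2\cosh z+|z|<0.
\]
For each $u$, therefore, $\Ex_\theta=-z+O(1)$ decreases from $+\infty$ to $-\infty$.

\emph{Step 2: the utility function.} For $c\in\R^2$ set
\[
\Psi(c,u)=\min_{0<\theta<1}\bigl[\theta c_1+(1-\theta)c_2-\Ex(\theta,u)\bigr].
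\]
The minimum is nondegenerate and is attained at the unique $\theta$ with $\Ex_\theta=c_1-c_2$. Hence $\Psi$ is smooth, and
\[
\Psi_u=-\Ex_u\leq-e^{-1/2},\qquad D_c\Psi=(\theta,1-\theta),\qquad
D^2_c\Psi(\xi,\xi)=\frac{(\xi_1-\xi_2)^2}{\Ex_{\theta\theta}}.
\]
So $\Psi(c,U(c))=0$ defines a smooth function $U$ on $\R^2$ with $DU=(\theta,1-\theta)/\Ex_u$. It is surjective, because $\Psi(c+(a,a),u)=\Psi(c,u)+a$. On $\Ker DU$ we have $D^2U=D_c^2\Psi/\Ex_u$, which is negative definite there. The set $\{U\geq u\}=\{\Psi(\cdot,u)\geq0\}$ is convex. Letting $\theta\to0$ and $\theta\to1$ shows that $c_1,c_2\geq\inf\Ex(\cdot,u)$ on it. Thus $U$ is standard.

Given prices $(\theta,1-\theta)$ and income $I$, choose $u$ with $\Ex(\theta,u)=I$. The bundle $c$ of value $I$ with
\begin{equation}\label{eq:demand}
c_1-c_2=-z+\phi(\theta,I)
\end{equation}
has $U(c)=u$, and $DU(c)$ is proportional to $(\theta,1-\theta)$. It is therefore the demanded bundle.

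\emph{Step 3: market clearing.} By \eqref{eq:demand}, aggregate demand is zero if and only if $\sum_{i\leq M}I_i=0$ and
\[
\sum_{i\leq n}\chi(\delta I_i/\Lambda)=Mz\Lambda^{-1/2}.
\]
The right side is less than $M$, since $\log x<\sqrt{1+x}$. The function $\chi(\zeta)$ increases with $|\zeta|$ and equals $\zeta^2$ up to the value $M$. So the last equation is equivalent to $\sum_{i\leq n}(\delta I_i/\Lambda)^2=Mz\Lambda^{-1/2}$. At the prices $(x,1)$, incomes are $w_i=\Lambda I_i$. This gives \eqref{eq:Bexample} for $L=2$, with $\varepsilon^2=M/\delta^2$.

\emph{Step 4: more goods.} Let $U_i$ be the functions just constructed, and put
\[
u_i(c)=U_i\bigl(c_1,\Gamma(c_2,\ldots,c_L)\bigr),\qquad
\Gamma=-q\log\Bigl(\frac1q\sum_{j=2}^Le^{-c_j}\Bigr).
\]
The function $\Gamma$ is concave and surjective, has positive partial derivatives, and has upper contour sets bounded from below. Its Hessian degenerates only in the direction $(1,\ldots,1)$, on which $D\Gamma\neq0$. For $\xi=(\xi_1,\xi')\in\Ker Du_i$, the number $D^2u_i(\xi,\xi)$ is the sum of two nonpositive terms: $D^2U_i$ evaluated on $(\xi_1,D\Gamma\xi')\in\Ker DU_i$, and $(\partial_2U_i)D^2\Gamma(\xi',\xi')$. They vanish together only if $\xi=0$. Hence $u_i$ is standard.

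The first-order conditions give $c_j-c_L=-\log p_j$ for $2\leq j\leq q$, for every consumer. With $r=0$, market clearing forces $p_2=\cdots=p_q=1$. At such prices each consumer chooses $c_2=\cdots=c_L$, and $\Gamma$ equals the expenditure on these goods. The problem thus reduces to the two-good problem of Step 3.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sign}]
(a) Let $t$ be generic with $k\geq1$. By Lemma~\ref{lem:reduction}(a), $\mathcal S\geq0$ for every frame. If $\mu=0$, then $\sigma\leq0$ and \eqref{eq:S} gives $\mathcal S<0$. So $\mu\neq0$ for every frame. But $\mu$ depends linearly on $y_1$, which may be any unit vector of $Y$. Hence $k=\dim Y=1$. Generic points are dense and the condition $\rank Dp\geq2$ is open, so $\rank Dp\leq1$ everywhere.

If $M\leq3$, then $d=n-1\leq1$ at such a point, and so $\sigma=0$. Choose a frame for which $s$ is not constant. Then $\mu s$ is unbounded below, so $\mathcal S$ takes negative values, a contradiction. Thus $Dp=0$ at all generic points, hence everywhere, and (B1) and (B2) give uniqueness.

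(b) Take the preferences of Lemma~\ref{lem:example} with $\varepsilon=1/20$. The price is not constant, so by (B2) some economy has several equilibria. It remains to compute the scalar curvature.

Consider first the fiber over $x=1$, $w=0$. Here $t=w$ is a coordinate, and $x=1+a_0|w|^2+O(|w|^4)$ with $a_0>0$. We have $A=0$ and $C=\mathrm{Id}$, so all normals have $y=0$ and $|X_v|=|v|/\rho$. By \eqref{eq:II}, $\II$ takes values along the first price axis. It equals $2a_0\rho^2$ times the metric on the horizontal space, and it vanishes if either argument is vertical. Hence $\Scal=n(n-1)(2a_0\rho^2)^2>0$.

Now let $x>1$. Write $w=R(x)\vartheta$, with $|\vartheta|=1$ and
\[
R(x)=\varepsilon(1+x)^{7/4}z^{1/2},\qquad z=\log x.
\]
Use $x$ and normal coordinates on the unit sphere, centered at the given $\vartheta$, as the coordinates $t$. Then $D^2p=0$, $k=1$ and $d=M-2\geq2$. Since $p$ is not orthogonal to $V$, the point is generic.

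Take any point of the fiber and a frame adapted to it. After changing signs, $e_1$ is the first coordinate vector, $y_1=-\vartheta$, and $v_1=\partial_x+\sum_a\xi_a\kappa_a$ for some $\xi\in\R^d$. With $\gamma=\rho/R$, the form $h=-\rho^{-1}\vartheta\cdot D^2w$ satisfies
\[
h(\partial_x,\partial_x)=-R''/\rho,\qquad h(\partial_x,\kappa_a)=0,\qquad h(\kappa_a,\kappa_b)=\gamma\,\delta_{ab}.
\]
Thus $\mu=d\,\gamma$, $\sigma=d(d-1)\gamma^2$, $\eta=\gamma^2|\xi|^2$ and $s=-R''/\rho+\gamma|\xi|^2-2\ell\tau$. Lemma~\ref{lem:reduction}(a) gives
\[
(1+\tau^2)^2\Scal=d(d-1)\gamma^2(1+\tau^2)-4d\,\gamma\ell\tau+2(d-1)\gamma^2|\xi|^2-2d\,\frac{R''}R-2Q .
\]
Completing the square in $\tau$,
\[
d(d-1)\gamma^2\tau^2-4d\,\gamma\ell\tau-2Q\geq-\frac{4d}{d-1}\ell^2-2Q\geq-8(\ell^2+Q)=-\frac8{\rho^2}\geq-\frac8{x^2}.
\]
Next,
\[
\frac{R''}R=\frac{21}{16(1+x)^2}+\frac7{4x(1+x)z}-\frac1{2x^2z}-\frac1{4x^2z^2}
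\leq\frac1{x^2}\Bigl(\frac{21}{16}+\frac7{4z}-\frac1{4z^2}\Bigr)\leq\frac5{x^2}.
\]
Finally, $1+x\leq2x$ and $z\leq\sqrt x$ give $R^2\leq12\varepsilon^2x^4$. Since $\rho\geq x$ and $\varepsilon=1/20$, it follows that $\gamma^2\geq33/x^2$. Altogether
\[
(1+\tau^2)^2\Scal\geq\frac{33\,d(d-1)-10d-8}{x^2}>0 .\qedhere
\]
\end{proof}

For sectional and Ricci curvature, the Gauss-equation argument of \cite{LoiMatta2026} can be made quantitative. Let $\|dp\|\in[0,1]$ be the operator norm of $dp$. An equilibrium is \emph{critical} if it is a critical point of the projection $E(r)\to\Omega(r)$. This means that some nonzero tangent vector has zero endowment component, that is, $\|dp\|=1$.

\begin{theorem}\label{thm:gap}
Let $L,M\geq2$. At every point of $E(r)$ there are orthonormal tangent vectors $W$ and $X$ such that
\[
\Ric(W,W)\leq\sec(W,X)\leq-\frac{\|dp\|^4}{|P|^4}.
\]
When $L=M=2$, both inequalities are equalities.
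\end{theorem}

\begin{proof}
If $W$ is a vertical unit vector, then $\II(W,W)=0$. The Gauss equation gives $\sec(W,X)=-|\II(W,X)|^2\leq0$ for every unit tangent vector $X\perp W$. Summing over an orthonormal basis of $W^\perp$ yields the first inequality. If $dp=0$, all these curvatures vanish by \eqref{eq:mixed}.

If $dp\neq0$, take an adapted frame ordered so that $\lambda_1=\max_j\lambda_j$. The map $dp$ sends $\sqrt{\lambda_j}X_{v_j}$ to $\sqrt{\lambda_j}e_j$, and it annihilates the $X_{\kappa_a}$ and the vertical vectors. So $\|dp\|^2=\lambda_1$. Let $X=\sqrt{\lambda_1}X_{v_1}$. By \eqref{eq:mixed} and \eqref{eq:Q}, there is a vertical unit vector $W$ with
\[
|\II(W,X)|^2\geq\langle\II(W,X),\sqrt{\lambda_1}N_1\rangle^2=\lambda_1^2Q\geq\frac{\|dp\|^4}{\rho^4}.
\]
When $L=M=2$, the manifold is a surface, $N_1$ spans the normal space, and $Q=\rho^{-4}$.
\end{proof}

\begin{corollary}\label{cor:gap}
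Let $\mathcal D\subset\Omega(r)$ be connected and contain a Pareto optimum. Suppose that at each equilibrium $(p,\omega)$ with $\omega\in\mathcal D$, either all sectional curvatures or all Ricci curvatures of unit vectors are greater than $-|P|^{-4}$. Then every economy in $\mathcal D$ has exactly one equilibrium. In particular, if the hypothesis holds for $\mathcal D=\Omega(r)$, then $E(r)$ is affine.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:gap}, $\|dp\|<1$ at every equilibrium over $\mathcal D$. So $\mathcal D$ consists of regular values of the projection $E(r)\to\Omega(r)$. This is a proper map between manifolds of the same dimension, hence the number of preimages is locally constant on the set of regular values. By (B3) it equals one on $\mathcal D$. The last assertion follows from (B2).
\end{proof}

\begin{remark}
The strict inequality in Corollary~\ref{cor:gap} cannot be replaced by a weak one. For $L=M=2$, Theorem~\ref{thm:gap} shows that the curvature is at least $-|P|^{-4}$ for all standard preferences. This includes the preferences of Lemma~\ref{lem:example}, for which equilibrium is not always unique.
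\end{remark}

\section{Minimality and constant prices for arbitrary \texorpdfstring{$L$}{L}}\label{sec:minimality}

The second formula of the reduction lemma gives the extrinsic counterpart of Theorem~\ref{thm:main}. For $L=2$ and $H\equiv0$, its last assertion is \cite[Theorem 2]{LoiMatta2026}.

\begin{theorem}\label{thm:minimal}
Let $L,M\geq2$. For every $c\geq0$, the set of points of $E(r)$ at which
\[
|H|=c\qquad\text{and}\qquad dp\neq0
\]
has measure zero. In particular, if $|H|$ is constant on an open set $U\subset E(r)$, then the price map is locally constant on $U$.
\end{theorem}

\begin{proof}
Let $t$ be generic with $Dp(t)\neq0$, and suppose that $|H|=c$ on the whole fiber over $t$. Choose a frame as in Lemma~\ref{lem:reduction}(b). Then $\mathcal H\equiv c^2$, and letting $\tau\to\infty$ in \eqref{eq:H} gives $c=0$. Both terms of \eqref{eq:H} are nonnegative, so
\[
s(\tau,m)=-\mu(1+\tau^2)\qquad\text{for all }\tau,m.
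\]
Since $s$ is affine, $\mu=0$ and $s\equiv0$. This contradicts the choice of the frame.

Hence $|H|^2-c^2$ is a nonzero rational function on every such fiber. Lemma~\ref{lem:generic} and Fubini's theorem give the first assertion. The second follows because an open set of measure zero is empty.
\end{proof}

The uniform distribution on a region of $E(r)$ has entropy equal to the logarithm of the volume of the region. Following \cite{LoiMatta2021}, $E(r)$ has the \emph{minimal entropy property} if each of its points has a neighbourhood that minimizes this entropy among the submanifolds through that point with the same boundary. The equivalence of 3 and 4 below is the conjecture made in that paper.

\begin{corollary}
For standard preferences and all $L,M\geq2$, the following are equivalent:
\begin{enumerate}
\item the mean curvature vector of $E(r)$ has constant length;
\item $E(r)$ is a minimal submanifold;
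\item $E(r)$ has the minimal entropy property;
\item every $\omega\in\Omega(r)$ has a unique normalized equilibrium price.
\end{enumerate}
\end{corollary}

\begin{proof}
As observed in \cite{LoiMatta2021}, 4 implies 3 because $E(r)$ is then affine by (B2), and 3 implies 2 by the first variation of volume. Clearly 2 implies 1. Under 1, Theorem~\ref{thm:minimal} and the connectedness of $E(r)$ show that the price is constant, which gives 4.
\end{proof}

\begin{remark}
Theorems~\ref{thm:main} and~\ref{thm:minimal} use only the form \eqref{eq:param} of the parametrization. They therefore also apply to open parts of $E(r)$, such as the equilibria with positive endowments. They remain true if the last consumer is not eliminated and $\Omega(r)$ carries the metric inherited from $\R^{LM}$. That metric is $|G\,d\omega|^2$ with $G=(\mathrm{Id}+\mathbf 1\mathbf 1^T)^{1/2}$, and the substitution $(\omega,w)\mapsto(G\omega,Gw)$ preserves the form of \eqref{eq:param}.
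\end{remark}

\end{document}
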